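\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Monotonicity of Approximate Profile Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the structure theorem behind the approximate profile
maximum likelihood (APML) algorithm of Pavlichin, Jiao and Weissman: equally
frequent symbols share a level set of the APML distribution, and each level set
is an interval of empirical counts. Both statements follow from one inequality,
obtained by copying the mass of each of two symbols onto the other and
multiplying the two resulting values of the objective. The proof uses no
calculus and no formula for the optimal masses. For several distributions on one
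alphabet, the same argument shows that the count vectors of distinct level sets
have disjoint convex hulls, a convexity property that those authors left open.
\end{abstract}

\section{Introduction}

Maximum likelihood can be applied to a statistic of a sample as well as to the
sample itself. When the quantity of interest does not depend on the names of the
symbols, a natural statistic is the multiset of their counts. This choice leads
to the \emph{profile maximum likelihood} (PML) distribution \cite{OSVZ}, whose
plug-in estimates have optimal sample complexity for the entropy, the support
size and other symmetric functionals \cite{ADOS}.

If symbol $x$ of a finite alphabet $\mc{X}$ occurs $c_x$ times among $n$
samples, then the PML distribution maximizes the permanent
$\sum_\sigma \prod_x p_{\sigma(x)}^{c_x}$, where $\sigma$ runs over the
permutations of $\mc{X}$. Pavlichin, Jiao and Weissman \cite{PJW} keep only the
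permutations that fix $p$. Their \emph{approximate} PML (APML) distribution thus
maximizes
\begin{equation}
  W(p) \eqdef \prod_{\alpha \in \mc{A}(p)} |\alpha|!
              \ \prod_{x \in \mc{X}} p_x^{c_x}, \label{eq:W}
\end{equation}
where $\mc{A}(p)$ is the collection of level sets of $p$. Their main structural
result \cite[Theorem 5]{PJW} says that these level sets never separate equal
counts (\emph{iso-clumping}) and never skip an intermediate count
(\emph{convexity}).\footnote{All references to numbering and proofs in
\cite{PJW} are to the arXiv version.} This is the result that justifies their
dynamic programming algorithm. Later PML approximations \cite{CSS,ACSS} use a
different, convex relaxation, and we know of no other proof of the theorem in
the literature. We make two contributions:
\begin{enumerate}
  \item We prove both properties at once, for every maximizer, by showing that
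  $c_x \leq c_y$ implies $p_x \leq p_y$. The proof in \cite{PJW} has three parts.
  It first determines the optimal masses on a given partition, using a lemma on
  Bregman divergences. For iso-clumping, it extends the factorials to real
  arguments and invokes the strict convexity of a sum of log-gamma and entropy
  terms. For convexity, it uses a separate exchange argument with a case
  distinction and a logarithmic inequality. We replace the three parts by the
  product of two explicit ratios.

  \item We apply the same product to $D$ distributions on a common alphabet.
  Whether convexity has an analogue for $D \geq 2$ is left open in
  \cite[Appendix H-C]{PJW}. We show that it does.
\end{enumerate}

Section \ref{sec:setting} fixes the notation. Section \ref{sec:properties}
explains the idea, relates it to earlier work and states the theorems. The
proofs are in Appendices \ref{app:single} and \ref{app:multiple}, and use no
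result from the references.

\section{The approximate PML problem} \label{sec:setting}

\subsection{Optimizing over distributions}

Let $n = \sum_x c_x \geq 1$ and let $\hat{p}_x \eqdef c_x/n$ be the empirical
distribution. Counts may be zero, and $0^0 \eqdef 1$. We use (\ref{eq:W}) to
define $W(q)$ for every vector $q \in [0,\infty)^{\mc{X}}$, normalized or not,
with $\mc{A}(q)$ the partition of $\mc{X}$ according to the value of $q_x$. On
distributions, $\log W$ is the function $\bar{V}$ of \cite{PJW}.

Let $\mc{P}$ be either the set of all distributions on $\mc{X}$ or the set of
those with full support. An \emph{APML distribution} is any maximizer $p$ of $W$
over $\mc{P}$. Comparison with the uniform distribution shows that $W(p) > 0$.

\subsection{Optimizing over partitions}

The problem is also posed in \cite{PJW} in terms of partitions. For a nonempty
$\alpha \subset \mc{X}$, let $\hat{p}_\alpha$ be the mean of $\hat{p}$ on
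$\alpha$. An \emph{optimal partition} is any maximizer, among all partitions
$\mc{A}$ of $\mc{X}$, of
\begin{equation}
  U(\mc{A}) \eqdef \prod_{\alpha \in \mc{A}}
  |\alpha|! \ \hat{p}_\alpha^{\,n |\alpha| \hat{p}_\alpha}. \label{eq:U}
\end{equation}
Our theorem covers both formulations.

\section{Level sets of the approximate PML distribution}
\label{sec:properties}

\subsection{Copying a mass: an overview}

Take two symbols in different level sets, and consider the two ways of
overwriting the mass of one with the mass of the other. Either move alone is
hard to assess, since it may lower the factorial term in (\ref{eq:W}) and it
changes the total mass. Taken together the moves are easy to assess. If the level
sets have sizes $a$ and $b$, then the factorial term changes by the factors
$(a+1)/b$ and $(b+1)/a$, whose product exceeds $1$. The total masses become
$1+\delta$ and $1-\delta$, whose product is below $1$, so renormalizing also
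helps. At a maximizer these gains must be offset by a loss of likelihood, which
happens only if the heavier symbol has the strictly larger count.

Testing two opposite transfers is the idea of the iso-clumping proof in
\cite[Appendix G-A]{PJW}. There the masses are re-averaged after each transfer,
and omitting that step is what removes the analysis. Replacing either of two
objects by a copy of the other is Zykov's symmetrization from extremal graph
theory \cite{Zykov}. Moving a point while the cluster parameters stay fixed is
the standard Voronoi argument for $k$-means and its relatives; see \cite{NN}.

There are also general conditions on a block objective under which some optimal
partition consists of intervals \cite{COR,AF,JS}. To apply them one must first
pass to (\ref{eq:U}) and then verify a convexity-type hypothesis. We need
neither step to obtain the structure of an APML distribution.

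\subsection{Monotonicity: the case of a single distribution}

Write $\alpha(x)$ for the block of a partition that contains $x$. The two
properties of \cite{PJW} are the following, required for all symbols $x,y,z$:
\begin{enumerate}
  \item \emph{Iso-clumping}: if $\hat{p}_x = \hat{p}_y$, then
  $\alpha(x) = \alpha(y)$.
  \item \emph{Convexity}: if $\hat{p}_x < \hat{p}_y < \hat{p}_z$ and
  $\alpha(x) = \alpha(z)$, then $\alpha(x) = \alpha(y) = \alpha(z)$.
\end{enumerate}

\begin{theorem}[cf.\ {\cite[Theorem 5]{PJW}}] \label{thm:single}
Every APML distribution $p$ satisfies, for all $x,y \in \mc{X}$,
\begin{equation}
  \hat{p}_x \leq \hat{p}_y \quad \Rightarrow \quad p_x \leq p_y.
  \label{eq:monotone}
\end{equation}
In particular, $\mc{A}(p)$ has the iso-clumping and convexity properties.
Moreover, every optimal partition is the level set partition of a maximizer of
$W$ over all distributions on $\mc{X}$, and so has both properties.
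\end{theorem}
The proof is in Appendix \ref{app:single}.

\begin{remark}
For unknown support size, \cite{PJW} multiplies $W$ by a positive factor that
depends on $p$ only through the size of its support. A maximizer with finite
support $\mc{X}$ then maximizes $W$ among the distributions with that support,
so Theorem \ref{thm:single} applies to it.
\end{remark}

\begin{remark}
The maximum of $W$ over all distributions on $\mc{X}$ is always attained
(Appendix \ref{app:partitions}), possibly with mass zero on the unseen symbols.
Over full-support distributions it need not be attained. One cannot get around
this by forbidding blocks of mass zero in (\ref{eq:U}), because the conclusion
would then be false. For counts $(0,10,10)$, three partitions would remain. The
one-block partition has value $6 \cdot 9^{-10}$. The other two have the larger
value $2 \cdot 8^{-10}$ and violate iso-clumping.
\end{remark}

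\subsection{Disjoint convex hulls: the case of multiple distributions}

Now take $D$ samples on $\mc{X}$, of sizes $\mbf{n} = (n_1,\ldots,n_D)$ with
each $n_d \geq 1$. Symbol $x$ has a vector of counts
$\mbf{c}_x \in \mathbb{N}^D$, and a $D$-tuple of distributions $\mbf{p}$ gives
it a vector of masses $\mbf{p}_x \in [0,1]^D$. Let $\mc{A}(\mbf{p})$ be the
partition of $\mc{X}$ according to the value of $\mbf{p}_x$. Writing
$\mbf{u}^{\mbf{z}} \eqdef \prod_d u_d^{z_d}$ for nonnegative vectors, the
objective of \cite[Appendix H]{PJW} is the logarithm of
\begin{equation}
  W(\mbf{p}) \eqdef \prod_{\alpha \in \mc{A}(\mbf{p})} |\alpha|!
  \ \prod_{x \in \mc{X}} \mbf{p}_x^{\mbf{c}_x}. \label{eq:WD}
\end{equation}
An \emph{APML tuple} is a maximizer of (\ref{eq:WD}), either over all $D$-tuples
of distributions on $\mc{X}$ or over those with $\mbf{p}_x \neq \mbf{0}$ for
every $x$. Again $W(\mbf{p}) > 0$.

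\begin{theorem} \label{thm:multiple}
If $\alpha$ and $\beta$ are distinct level sets of an APML tuple, then
\begin{equation}
  \conv\{\mbf{c}_x : x \in \alpha\} \cap \conv\{\mbf{c}_y : y \in \beta\}
  = \emptyset.
\end{equation}
In particular, a level set contains every symbol whose count vector lies in the
convex hull of the count vectors of its members.
\end{theorem}
The proof is in Appendix \ref{app:multiple}.

The closest result we know is due to Rajkowski and Noble
\cite[Theorem 2.5]{RN}. They show that the clusters of a maximum a posteriori
partition in a conjugate exponential mixture are linearly separated in the
sufficient statistic. Their proof uses the strict convexity of a log-partition
function, and their observations are assumed pairwise distinct. Theorem
\ref{thm:multiple} concerns a different objective and allows ties, which are the
subject of iso-clumping. It does not by itself give an efficient algorithm for
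$D \geq 2$.

\appendices

\section{Proof of Theorem \ref{thm:single} (monotonicity of the approximate PML
distribution)} \label{app:single}

\subsection{Proof of monotonicity (\ref{eq:monotone}), iso-clumping and
convexity} \label{app:main}

Suppose that $c_x \leq c_y$ but $\delta \eqdef p_x - p_y > 0$. Let $a$ and $b$
be the sizes of the level sets of $p$ containing $x$ and $y$, respectively.
Obtain $q$ from $p$ by overwriting $p_y$ with $p_x$, and obtain $r$ from $p$ by
overwriting $p_x$ with $p_y$. Each operation moves one symbol from one of the two
level sets to the other, so by (\ref{eq:W})
\begin{equation}
  \frac{W(q)}{W(p)} = \frac{a+1}{b} \left(\frac{p_x}{p_y}\right)^{c_y},
  \qquad
  \frac{W(r)}{W(p)} = \frac{b+1}{a} \left(\frac{p_y}{p_x}\right)^{c_x}.
  \label{eq:ratios}
\end{equation}
(If $p_y = 0$, then $W(p) > 0$ forces $c_y = 0$, hence $c_x = 0$, and these
identities hold with the powers read as $1$.)

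The vectors $q$ and $r$ have total masses $1+\delta$ and $1-\delta$, and
dividing by these puts them in $\mc{P}$. Since $W$ is homogeneous of degree $n$
and $p$ is a maximizer, the two ratios are at most $(1+\delta)^n$ and
$(1-\delta)^n$, respectively. (If $r = 0$, the second bound reads $0 \leq 0$.)
Multiplying them gives
\begin{equation}
  1 < \frac{(a+1)(b+1)}{ab} \left(\frac{p_x}{p_y}\right)^{c_y - c_x}
    \leq (1-\delta^2)^n < 1,
\end{equation}
a contradiction. This proves (\ref{eq:monotone}).

If $\hat{p}_x = \hat{p}_y$, then (\ref{eq:monotone}) in both directions gives
$p_x = p_y$, which is iso-clumping. If $\hat{p}_x < \hat{p}_y < \hat{p}_z$ and
$p_x = p_z$, then $p_x \leq p_y \leq p_z = p_x$, which is convexity. \qed

\subsection{Proof that optimal partitions are level set partitions}
\label{app:partitions}

This step only translates between the two formulations of Section
\ref{sec:setting}. Gibbs' inequality states that
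$\prod_i \nu_i^{\mu_i} \leq \prod_i \mu_i^{\mu_i}$ for probability vectors $\mu$
and $\nu$ on a finite set. Let $q$ be any distribution, with value $q_\alpha$ on
its level set $\alpha$. Take $\mu_\alpha = |\alpha| \hat{p}_\alpha$ and
$\nu_\alpha = |\alpha| q_\alpha$, cancel the factors $|\alpha|^{\mu_\alpha}$,
and raise to the power $n$. This gives $W(q) \leq U(\mc{A}(q))$.

Let $\mc{A}$ be an optimal partition, and let $p$ be the distribution equal to
$\hat{p}_\alpha$ on each $\alpha \in \mc{A}$. The level sets of $p$ are unions
of blocks of $\mc{A}$, and $(k+l)! > k!\,l!$ for $k,l \geq 1$. Hence
$0 < U(\mc{A}) \leq W(p)$, with equality only if $\mc{A} = \mc{A}(p)$. So for
every distribution $q$,
\begin{equation}
  W(q) \leq U(\mc{A}(q)) \leq U(\mc{A}) \leq W(p).
\end{equation}
Thus $p$ maximizes $W$, and the choice $q = p$ shows that $\mc{A} = \mc{A}(p)$.
\qed

\section{Proof of Theorem \ref{thm:multiple} (convexity for multiple
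distributions)} \label{app:multiple}

Let the APML tuple $\mbf{p}$ take the values $\mbf{u}$ on $\alpha$ and $\mbf{v}$
on $\beta$, and put $a = |\alpha|$, $b = |\beta|$. Fix $x \in \alpha$ and
$y \in \beta$. Obtain $\mbf{q}$ from $\mbf{p}$ by overwriting $\mbf{p}_y$ with
$\mbf{u}$, and obtain $\mbf{r}$ from $\mbf{p}$ by overwriting $\mbf{p}_x$ with
$\mbf{v}$. Their vectors of total masses are $\mbf{1} + \mbf{u} - \mbf{v}$ and
$\mbf{1} - \mbf{u} + \mbf{v}$.

We use (\ref{eq:WD}) for unnormalized tuples too. Scaling each of the $D$
coordinates by a positive constant preserves level sets and keeps nonzero
vectors nonzero. Normalizing and using the optimality of $\mbf{p}$ therefore
gives
\begin{equation}
  W(\mbf{q}) \leq (\mbf{1} + \mbf{u} - \mbf{v})^{\mbf{n}} \, W(\mbf{p}),
  \qquad
  W(\mbf{r}) \leq (\mbf{1} - \mbf{u} + \mbf{v})^{\mbf{n}} \, W(\mbf{p}).
\end{equation}
(If one of the totals vanishes, both sides of the corresponding bound are $0$.)
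Since $W(\mbf{p}) > 0$, both $\mbf{u}^{\mbf{c}_x}$ and $\mbf{v}^{\mbf{c}_y}$ are
positive. Computing the two ratios as in (\ref{eq:ratios}) and multiplying, we
get
\begin{equation}
  \frac{(a+1)(b+1)}{ab} \cdot
  \frac{\mbf{u}^{\mbf{c}_y} \, \mbf{v}^{\mbf{c}_x}}
       {\mbf{u}^{\mbf{c}_x} \, \mbf{v}^{\mbf{c}_y}}
  \leq \prod_{d=1}^D \left(1 - (u_d - v_d)^2\right)^{n_d} \leq 1.
  \label{eq:keyD}
\end{equation}

Suppose that some point $\mbf{z}$ lies in both convex hulls. Write
$\mbf{z} = \sum_x \lambda_x \mbf{c}_x = \sum_y \mu_y \mbf{c}_y$ as convex
combinations over $\alpha$ and $\beta$, omitting zero weights. Raise
(\ref{eq:keyD}) to the power $\lambda_x \mu_y$ and multiply over all pairs
$(x,y)$. The numerator and the denominator of the second fraction both become
$\mbf{u}^{\mbf{z}} \mbf{v}^{\mbf{z}}$, which is positive because every factor of
the denominator is. What remains is $(a+1)(b+1) \leq ab$, a contradiction. \qed

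\end{document}
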